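# Near-Optimal Policies for Recovery of Multiple Systems with Random Rates of Repair and Deterioration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a disrupted system whose components gain a random amount of health when targeted for repair and lose a random amount otherwise, until they are permanently repaired or permanently fail. A controller with $m$ crews observes the health values and maximizes the expected weight of the repaired components. Gains and losses are independent across time and components, and each component has its own known, finitely supported distributions. Let $L=\log_2(2/\mu_{\min})$, where $\mu_{\min}$ is the smallest mean repair rate. We construct, in randomized polynomial time, a policy within a factor $O(L^{1/m})$ of the optimal feedback policy. For every fixed $m$ and $\epsilon>0$, we prove that approximating the optimal reward within $L^{1/m-\epsilon}$ is NP-hard. Two conditions remove the dependence on $L$. If the deterioration of each component stochastically dominates its repair, a policy that never interrupts a repair is within an absolute constant of optimal, although exact optimality can fail. If the increments have bounded spread, a constant factor is achievable for all ratios of repair to deterioration.

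## I. Introduction

After a flood or a cyber attack, damaged components keep degrading until a crew attends to them, and some are lost for good. Gehlot, Sundaram and Ukkusuri [1] modeled this by giving each component a health value in $[0,1]$. The value rises at a fixed rate under repair, falls at a fixed rate otherwise, and is absorbed at both ends. For one crew, they proved that a repair need never be interrupted when deterioration is at least as fast as repair. They also found an optimal policy when repair is much faster than deterioration.

Those arguments rely on knowing exactly when each component would fail. Random rates and simultaneous repairs are both listed as open directions in [1]. With random rates, a component may need a crew at unpredictable moments throughout a very long recovery, and missing one such moment wastes all earlier work on it. This paper determines, up to lower-order factors, how well the resulting problem can be approximated in polynomial time.

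### Contributions of this paper

We allow arbitrary weights, $m$ identical crews, and a different pair of finitely supported distributions for each component. Increments are independent and do not depend on the current health. The benchmark is the optimal feedback policy.

First, we give a polynomial-time $O(L^{1/m})$-approximation (Theorem 1). A repair can last about $2^L$ steps, so the loss is only logarithmic in the duration of a repair. It is constant once $m\ge\log_2L$.

Second, for each fixed $m$, the exponent $1/m$ is the best possible for approximating the optimal reward, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).

Third, we determine what remains of the structural theorem of [1]. Interrupting a repair can be strictly better even when gains and losses have the same distribution. However, if losses stochastically dominate gains, it improves the reward by at most an absolute constant factor (Theorem 3).

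Fourth, we obtain a constant factor for all ratios of the rates when the increments have bounded spread (Theorem 4). This class includes deterministic rates, birth–death dynamics, and steady repair against rare shocks of a fixed size.

Our constants are large, and we have not optimized them.

### Relationship to existing literature

The sequels [2], [3] to [1] add precedence constraints and several agencies, but keep the rates deterministic. The closest stochastic results concern impatient customers. Cygan et al. [4] gave a constant-factor approximation, and Segev [5] a quasi-polynomial approximation scheme, for what is here the case where one step repairs a component and one shock destroys it. Xu, Ghuge and Perez-Salazar [6] allow random service and expiration times. In these models service is never interrupted and waiting creates no extra work. Their constants are much better than ours.

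Our problem is a restless bandit [7]. Such problems are PSPACE-hard in general [8]. Guha, Munagala and Shi [9] obtained constant factors for subclasses with long-run average rewards, including a maintenance model without permanent failure. We start from a cumulative form of Whittle's relaxation.

Several tools are borrowed. Sampling followed by removal of conflicts is standard for packing problems [10]. Random rescaling of time appears in [11], and consolidating the plays of an arm appears in [12]. Compression of monotone value functions follows [13]. The combinatorial pattern of our reduction comes from hardness proofs for packing integer programs [14], [15]. The main new step is to simulate part of a component's deterioration. This gives the real component a margin of health that absorbs delays and shocks, whatever their distribution.

Section II states the problem. Section III treats arbitrary distributions, and Sections IV and V give the constant-factor policies.

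## II. Problem Statement

There are $N\ge2$ nodes. Node $j$ has weight $w^j\ge0$, initial health $v^j_0\in(0,1)$, a random *gain* $Y^j$ and a random *loss* $X^j$. These replace the rates $\Delta^j_{inc}$ and $\Delta^j_{dec}$ of [1]. They take finitely many values in $[0,1]$ and have positive means $\mu_j$ and $\nu_j$. All values and probabilities are rational and are given in binary.

A node is *active* while its health is in $(0,1)$. It is *repaired* at health 1 and *failed* at health 0, and both states are permanent. At each step $t=0,1,\ldots$, the controller targets at most $m$ nodes. An active node evolves by

$$
v^j_{t+1}=\begin{cases}\min(1,\,v^j_t+Y^j_t)&\text{if $j$ is targeted},\\ \max(0,\,v^j_t-X^j_t)&\text{otherwise},\end{cases}
$$

where all $Y^j_t$ and $X^j_t$ are independent copies of $Y^j$ and $X^j$. A node that is not targeted is said to *wait*.

**Problem 1.** Find a policy, which may use the observed history and randomization, that maximizes the expected total weight of the repaired nodes.

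The state space is finite, so the optimal reward $\mathrm{OPT}$ is attained. We scale the largest weight to 1, so that $1\le\mathrm{OPT}\le N$. Put $L=\log_2(2/\min_j\mu_j)$. The letter $C$ denotes absolute constants.

**Definition 1.** A *run* of a node is a maximal interval of steps in which it is targeted. A policy is *non-jumping* if every run continues until the node is repaired. Crews may be idle.

A policy is *efficient* if a randomized polynomial-time algorithm constructs it with probability at least $2/3$, and each of its decisions takes polynomial time. A sum of $\ell$ increments can be sampled in time polynomial in the input length and $\log\ell$, using binomial draws [16]. We ignore exponentially small sampling errors.

**Definition 2.** A *plan* is a policy for one node in isolation. Let $K(t)$ be the number of times it targets the node in the first $t$ steps, and $G(t)$ the total gain in those steps. A family of plans, one for each node, has *reward* $R=\sum_jw^j\Pr(j\text{ is repaired})$. It has *load* $c$ if

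$$\sum_j\mathbb EK_j(t)\le cmt\qquad\text{for all integers }t\ge1.$$

We often run a plan on a private *copy* of a node. Each increment of the copy is either taken from the real node or *simulated*, which takes no time. An increment hidden by absorption can be resampled from its conditional distribution, and later increments can be simulated. We therefore treat all increments as observed. The node index is omitted when it is fixed.

For $Z\in\{X,Y\}$ and $y>0$, define

$$h_Z(y)=\frac{y}{\mathbb E\min(Z,y)}.$$

This function is continuous and nondecreasing, with $h_Z(y)\ge\max(1,y)$ and $h_Z(2y)\le2h_Z(y)$. We record some standard estimates.

**Lemma 1.** *Let $\theta$ be the number of independent copies of $Z$ needed for their sum to reach $y$. Then $\mathbb E\theta\le2h_Z(y)$ and $\mathbb E\theta^2\le8h_Z(y)^2$. Under every plan, $\Pr(G(t)\ge y)\le\mathbb EK(t)/h_Y(y)$.*

*Proof.* Truncating the increments at $y$ does not change when their sum reaches $y$, and the sum at that moment is below $2y$. Wald's identity gives the first and last claims. Since $\Pr(\theta>a+b)\le\Pr(\theta>a)\Pr(\theta>b)$,

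$$\mathbb E\theta^2\le2\sum_{a,b\ge0}\Pr(\theta>a+b)\le2(\mathbb E\theta)^2.\qquad\blacksquare$$

## III. Control Policies for Arbitrary Distributions

We first show that plans with few runs can be combined into a policy. We then prove that good plans of this kind exist and can be computed. Finally, we prove the matching hardness result.

### A. From plans to a policy

**Lemma 2.** *Suppose a family of plans has reward $R$ and load $c\ge1$, and each plan has at most $B$ runs. Then there is a policy with at most $B$ runs per node and expected reward at least*

$$\frac{R}{16ec\,(2B)^{1/m}}.$$

*It is efficient if the plans are, and non-jumping if the plans are.*

*Proof.* Enroll each node independently with probability $\varepsilon=(2B)^{-1/m}/(8ec)$, and ignore the other nodes. An enrolled node draws its own $U$ uniformly from $[1/2,1]$ and runs a copy under its plan. Every repair step of the copy is performed on the node. The $\ell$th wait is performed on the node if $\lceil U\ell\rceil>\lceil U(\ell-1)\rceil$, and is simulated otherwise.

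Call this the *free execution*, since it disregards the limit on crews. Free executions of different nodes are independent, and the trajectory of a copy is independent of its $U$. The node receives all of the copy's gains and only some of its losses, so it is repaired whenever the copy is. It has at most $B$ runs.

Fix a step $\tau$ and condition on the copy's trajectory. A repair step preceded by $k$ repair steps and $\ell$ waits is performed at time $k+\lceil U\ell\rceil$. If this equals $\tau$, then $k+\ell\le2\tau$. Thus at most $K=K(2\tau+1)$ repair steps can fall at time $\tau$. We claim that

$$\Pr(\text{the node requests step }\tau\mid\text{trajectory})\le\frac{4K}{\tau+1}.$$

This is trivial if $K\ge(\tau+1)/2$. Otherwise, each repair step that can fall at $\tau$ has $\ell\ge\tau-k>(\tau+1)/2$. It falls there with probability at most $2/\ell$, which proves the claim.

The expected number of requests at any step is therefore at most $8\varepsilon cm$. By independence, at least $m$ nodes request it with probability at most

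$$\frac{(8\varepsilon cm)^m}{m!}\le(8e\varepsilon c)^m=\frac1{2B}.$$

The policy follows the free executions. Whenever more than $m$ remaining nodes request a step, it permanently drops those that would begin a run. The other requesting nodes were served at the previous step, so there are at most $m$ of them.

Condition on the entire free execution of an enrolled node. It can be dropped only if $m$ other free executions request one of its at most $B$ starting steps. This has probability at most $1/2$. The expected reward is thus at least $\varepsilon R/2$. ∎

### B. Plans with few runs

An optimal policy may make exponentially many decisions. We reduce both the number of runs and the number of decisions.

Set $B=\lceil L\rceil+2$ and $n=4NB^2$. For $r=0,\ldots,B-1$, *block* $r$ consists of $2^r$ consecutive repair steps. For $i=0,\ldots,B$, *group* $i$ consists of $n$ *windows*, each of $2^i$ consecutive waits. The windows have total length $T=n(2^{B+1}-1)\ge N2^B$.

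A *block plan* repeatedly executes its next unused block, executes its next unused window, or stops and waits forever. Let $\widehat K(t)$ be the total length of the blocks started before time $t$. Then $K(t)\le\widehat K(t)\le2t$.

**Lemma 3.** *There is a family of block plans with reward at least $3\,\mathrm{OPT}/8$ and $\sum_j\mathbb E\widehat K_j(t)\le6mt$ for all $t$.*

*Proof.* A node can follow an optimal policy on its own by simulating the other nodes. This gives plans with reward $\mathrm{OPT}$ and load 1. Run such a plan on a copy, and write $K^*$ for its count of repair steps. Control the real node as follows.

- The $k$th gain of the copy is the $k$th gain of the node. If that gain has not yet been drawn, the copy pauses. The node finishes any window in progress and executes its next block. Call the losses during this pause *unmatched*.
- After group $i-1$ and before group $i$, the next $n2^i$ waits of the copy are simulated.
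- Every other wait of the copy is a wait of the node, with the same loss. A new window is opened when necessary.
- If the windows run out, the node executes all remaining blocks.

The block plan stops after its last block, or when the copy is absorbed and the current window has ended. For the analysis, continue the copy to absorption. It has the law of the original plan.

*Reward.* Group 0 has no unmatched losses. Group $i\ge1$ has at most $B2^i$, since there are at most $B$ pauses. Whether a loss is unmatched is determined before it is drawn. We may therefore draw these losses from a separate list of $B2^i$ independent losses.

Split the $n2^i$ simulated losses before group $i$ into $n/B$ lists of the same length. The $n/B+1$ list sums are exchangeable, and at most one exceeds the total of the others. Hence the unmatched losses exceed these simulated losses with probability at most $B/n$.

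Outside an event of probability $B^2/n=1/(4N)$, the node's total loss never exceeds the copy's, and its total gain is never smaller. Suppose also that the copy is eventually repaired. Then the node is either repaired before its last block or active when that block starts. The last block has length at least $4/\mu$. By Lemma 1 and Markov's inequality, it repairs an active node with probability at least $1/2$. The reward is at least $(\mathrm{OPT}-1/4)/2\ge3\,\mathrm{OPT}/8$.

*Load.* For $t>T$, the bound follows from $\widehat K_j(t)<2^B$. Let $t\le T$, and let $r$ be the last block started before $t$. If the node had waited $\ell$ times at its start, then $\ell+2^r-1<t$.

Simulation for group $i$ begins only after $n(2^i-1)$ real waits, and it brings the number of simulated waits to $2n(2^i-1)$. The copy had therefore waited at most $3\ell$ times when it asked for gain number $2^r$. It asked before its own time $3t$, so

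$$\widehat K(t)<2^{r+1}\le2K^*(3t).$$

Take expectations and sum over the nodes. ∎

### C. Computing the policy

**Lemma 4.** *An efficient family of block plans has reward at least $\mathrm{OPT}/4$ and load $14$.*

*Proof.* Let $I=B+\lceil\log_2N\rceil$. For a family $\pi$ of block plans and $\lambda\in[0,N]^{I+1}$, put

$$a_i(\pi)=\frac{\sum_j\mathbb E\widehat K_j(2^i)}{m2^i}\in[0,2N],\qquad\mathcal L(\pi,\lambda)=R(\pi)-\sum_{i=0}^I\lambda_i\big(a_i(\pi)-6\big).$$

By Lemma 3, $\max_\pi\mathcal L(\pi,\lambda)\ge3\,\mathrm{OPT}/8$.

We first maximize $\mathcal L$ within an additive $1/16$ for fixed $\lambda$. The problem separates over nodes. After $g$ windows and $r$ blocks the time is known, so the next block has a price $c_{g,r}\ge0$ that does not depend on health. The value at health $x\in(0,1)$ satisfies

$$V_{g,r}(x)=\max\big\{0,\ \mathbb EV_{g+1,r}(x-\bar X_g),\ \mathbb EV_{g,r+1}(x+\bar Y_r)-c_{g,r}\big\}.$$

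Here $\bar X_g$ and $\bar Y_r$ are the totals of the next window and block, and unavailable options are omitted. The value is $0$ for $x\le0$ and $w$ for $x\ge1$. The recursion has depth $D=n(B+1)+B$.

Let $\eta=1/(48ND)$. Replace the law of each total by an empirical law whose distribution function is uniformly within $\eta$. Polynomially many samples suffice with high probability, by the Dvoretzky–Kiefer–Wolfowitz inequality. The expectation of any monotone function into $[0,1]$ then changes by at most $\eta$.

Evaluate the recursion with these laws, rounding values down to multiples of $\eta$. By induction, each computed function is nondecreasing and has $O(1/\eta)$ steps. Its breakpoints are found by binary search, because all health values have a common denominator of polynomial bit length. The computed value is at least the true value minus $2D\eta$. The plan that takes the computed maximizing actions earns at least the computed value minus $D\eta$. The total error over all nodes is at most $1/16$.

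Now apply projected online gradient descent [17] to minimize over $\lambda$. In round $q$, compute $\pi_q$ for $\lambda_q$ as above, and estimate the $a_i(\pi_q)$ by simulation. The diameter of the box and the gradients are polynomially bounded. With inverse-polynomial estimation error and polynomially many rounds $Q$, the average regret is at most $1/16$. For every $\lambda$ in the box,

$$\frac1Q\sum_q\mathcal L(\pi_q,\lambda)\ge\frac1Q\sum_q\mathcal L(\pi_q,\lambda_q)-\frac1{16}\ge\frac{3\,\mathrm{OPT}-1}8\ge\frac{\mathrm{OPT}}4.$$

Let each node independently use its plan from a uniformly random round. Taking $\lambda=0$ gives $R\ge\mathrm{OPT}/4$. Taking $\lambda_i=N$ and the other coordinates zero gives $a_i\le7$, since $R\le N$. Rounding $t$ up to a power of two gives load 14 for $t\le2^I$. For larger $t$, use $\sum_jK_j(t)\le N2^B\le t$. ∎

**Theorem 1.** *For every instance of Problem 1, an efficient policy earns at least $\mathrm{OPT}/(CL^{1/m})$ and uses at most $\lceil L\rceil+2$ runs per node. Moreover, $\mathrm{OPT}$ can be estimated within a factor $CL^{1/m}$ in randomized polynomial time.*

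*Proof.* Apply Lemma 2 to the family of Lemma 4, noting that $2B\le8L$. The reward $R$ of this family satisfies $\mathrm{OPT}/4\le R\le CL^{1/m}\mathrm{OPT}$. It can be estimated by simulation. ∎

### D. Optimality of the exponent

We encode a graph by placing one packing constraint at each of many time scales.

**Theorem 2.** *Fix $m\ge1$ and $0<\epsilon<1/m$. It is NP-hard to approximate $\mathrm{OPT}$ within $L^{1/m-\epsilon}$, or within $N^{1-\epsilon}$, even with unit weights.*

*Proof.* Take a graph with $N>m$ vertices and independence number $\alpha$. Its vertices are our nodes. List all $m$-element sets of nodes as $Q_1,\ldots,Q_H$. Node $j$ is *heavy at level $i$* if $j\in Q_i$. It is *light at level $i$* if $j\notin Q_i$ and $Q_i\cup\{j\}$ is a clique. Put

$$M=4N^3H^2,\qquad u_i=M^{7(i-1)},\qquad T=Mu_{H+1},\qquad\gamma=\frac1{2T}.$$

Let $y_i=\gamma^{2(H+1-i)}$ and $x_i=\gamma y_i$. Thus $y_{i-1}=\gamma x_i$ and $y_{H+1}=1$. Every node starts at health $y_0$. For $1\le i\le H$, its distributions have the following atoms.

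| Role at level $i$ | $\Pr(X=x_i)$ | $\Pr(Y=y_i)$ |
|---|---|---|
| heavy | $1/(u_iM)$ | $1/(u_iM^7)$ |
| light | $1/(u_iM^5)$ | $1/(u_iM^3)$ |
| neither | $0$ | $0$ |

In addition, $\Pr(Y=1)=1/u_{H+1}$. All remaining probability is at zero. The instance has polynomial size, and $L=O(N^m\log N)$. We prove

$$\alpha/2\le\mathrm{OPT}\le(\alpha+1)^m.\tag{1}$$

*Lower bound.* Fix a largest independent set $S$. At no level does it contain both a heavy and a light node. Use the following phases, disregarding absorption in the analysis.

In phase $i\le H$, each heavy node of $S$ gets its own crew until it draws $y_i$. If $S$ has light nodes instead, they are targeted one after another until each draws $y_i$. In a final phase, the nodes of $S$ are targeted one after another until each draws 1.

Phase $i$ has mean length at most $Nu_{i+1}$, and at most $Nu_iM^3$ if it serves light nodes. The mean time before phase $i$ is at most $NHu_i$. A heavy node therefore draws $x_i$ before its first $y_i$ with probability at most $NH/M$. For a light node this probability is at most

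$$\frac{NHu_i+Nu_iM^3}{u_iM^5}\le\frac{NH}M.$$

The total duration exceeds $T$ with probability at most $2NH/M$. With probability at least $1/2$, none of these events occurs for any node of $S$ or any level. In that case each loss is at most $\gamma$ times an earlier gain of the same node. Its total loss never exceeds half of its largest gain so far, so all of $S$ is repaired.

*Upper bound.* Draw each node's sequence of gains and sequence of losses in advance. For level $i$, put $A=u_iM^6$ and $A'=u_iM^2$, and consider these conditions.

- For each heavy node, the first $A$ gains are at most $y_{i-1}$, and the first $A'$ losses include $x_i$.
- For each light node, the first $mA'$ gains are at most $y_{i-1}$, and the first $A/2$ losses include $x_i$.

A condition on gains fails with probability at most $m(H+1)/M$, and one on losses with probability at most $e^{-M/2}$. Both are at most $2NH/M$. There are at most $2NH$ conditions, so all hold with probability at least $1-1/N$.

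Suppose they hold and a policy repairs a clique $Q_i\cup\{j\}$ of size $m+1$. During the first $A$ steps, a node of $Q_i$ has health at most $(A+1)y_{i-1}<x_i$. To survive, it must wait fewer than $A'$ times. The nodes of $Q_i$ thus occupy every crew in all but fewer than $mA'$ of these steps. The light node $j$ then stays below $x_i$ and waits at least $A/2$ times. It fails, a contradiction.

With probability at least $1-1/N$, the repaired set therefore contains no clique of size $m+1$. By Ramsey's bound, its size is then less than $\binom{m+\alpha}{m}\le(\alpha+1)^m$. This proves (1).

For every $\delta>0$, it is NP-hard to distinguish $\alpha\ge N^{1-\delta}$ from $\alpha\le N^\delta$ [18]. By (1), the optimal rewards in these cases differ by a factor at least $N^{1-(m+1)\delta}/2^{m+1}$. Taking $\delta$ small proves both claims. ∎

## IV. Control Policies When Deterioration Dominates Repair

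Theorem 1 of [1] says that non-jumping policies are optimal for one crew and deterministic rates with $X^j\ge Y^j$. Its exact analogue under stochastic dominance is false.

**Example 1.** Take one crew and two nodes of unit weight and health $1/4$. Every gain and loss is $0$ or $1/4$ with equal probability. The number of positive losses of one node while the other obtains one positive gain has generating function $(1+s)/(3-s)$. Repairing a healthiest node first thus saves both nodes with probability $1/27$, $3/27$ and $11/27$ from the states $(\frac14,\frac14)$, $(\frac12,\frac14)$ and $(\frac12,\frac12)$, respectively.

Initial idling cannot help, so the best non-jumping policy starts at once. It reaches $(\frac12,\frac14)$ with probability $1/3$. There, target the weaker node for one step and then repair a healthiest node first. Both nodes are saved with probability $(11+3+3+1)/108=1/6$, which exceeds $3/27$.

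We now bound the benefit of jumps.

### A. Rehearsing a plan

Let $d$ be the smallest positive value of $X$. To *rehearse* a block plan, leave the node untargeted and run the plan on a copy with simulated gains. Choose a residue class modulo 3 uniformly. The waits of the copy whose numbers lie in this class are waits of the node, and the others are simulated.

The *trigger* is the first moment at which the copy is absorbed or its total loss reaches $v_0+d$. At the trigger, simulate the rest of the copy's trajectory at once. For the plans of Lemma 4, this takes polynomial time. The node is a *candidate* if the copy ends repaired and the losses in the chosen class, up to the trigger, total less than $v_0$.

For a candidate, let $\ell_1$ and $\ell_2$ count the copy's waits up to the trigger and up to its repair. Let $s_1$ and $s_2$ count those in the chosen class. The trigger occurs at real time $s_1$, and $\ell_a\le3s_a+2$ for $a=1,2$. Put

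$$z=\min\big(1,\ 1-v_0+\text{the copy's total loss at the trigger}\big).$$

A candidate is active at the trigger, with health at least $1-z$. For any trajectory, let $W(t)$ count the waits that the copy makes after the trigger, while active, within its first $t$ steps. From now on, $K$ and $G$ refer to the copy.

**Lemma 5.** *Given that the copy is repaired, the node is a candidate with probability at least $1/3$. Moreover,*

$$\mathbb E\big[h_Y(z)\,\mathbf 1\{\text{the copy is repaired within }t\text{ steps}\}\big]\le\mathbb EK(t).\tag{2}$$

*Proof.* Up to the trigger, at most two positive losses leave the total loss at or above $v_0$. The residue class is independent of the trajectory and avoids both with probability at least $1/3$. This proves the first claim.

Let $z_k$ be the value of $\min(1,1-v_0+\text{total loss})$ just before the $k$th gain $Y_k$. It is known before $Y_k$ is drawn and is nondecreasing in $k$. Hence

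$$\sum_{k\le K(t)}\min(Y_k,z_k)\,\frac{h_Y(z_k)}{z_k}$$

has expectation $\mathbb EK(t)$.

Suppose the copy is repaired within $t$ steps. Then $z_k=z$ at its last gain. Every earlier gain satisfies $Y_k\le z_k$, and the gains total at least $z$. The truncated gains therefore also total at least $z$. Since $h_Y(y)/y$ is nonincreasing, the displayed sum is at least $h_Y(z)$. ∎

**Lemma 6.** *Let $S$ be a set of nodes, and let $R_S$ be their reward under the plans of Lemma 4. Suppose that, for some $\beta\ge1$, each node of $S$ satisfies*

$$t\Pr(W(5t)\ge t)\le\beta\,\mathbb EK(5t)\qquad\text{for all }t\ge1.\tag{3}$$

*Then an efficient non-jumping policy earns at least $R_S/(C\beta)$.*

*Proof.* Give each node of $S$ a new plan: rehearse, and target a candidate from time $s_1$ until it is repaired. These plans have reward at least $R_S/3$.

Such a plan targets its node before time $t$ only if it is a candidate with $\ell_1<3t$. Candidates whose copy is repaired within $5t$ steps contribute at most $2\mathbb EK(5t)$ expected repair steps, by Lemma 1 and (2). For any other such candidate, either $K(5t)\ge t$, or the copy waits more than $4t$ times and so $W(5t)\ge t$. It uses at most $t$ of the first $t$ steps.

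The expected use of the first $t$ steps is thus at most $(3+\beta)\mathbb EK(5t)$. The new family has load $70(3+\beta)$. Apply Lemma 2 with $B=1$. ∎

### B. Near-optimality of non-jumping policies

**Theorem 3.** *Let $\rho\ge1$, and suppose that*

$$\mathbb E\min(Y^j,y)\le\rho\,\mathbb E\min(X^j,y)\qquad\text{for all }j\text{ and all }y>0.\tag{4}$$

*Then, for every $m$, an efficient non-jumping policy earns at least $\mathrm{OPT}/(C\rho)$. In particular, the factor is an absolute constant if each $X^j$ stochastically dominates $Y^j$.*

*Proof.* By Lemma 6, it suffices to prove (3) with $\beta=375\rho$. Fix a node and $t$, and put $k=\mathbb EK(5t)$. Condition (4) says that $h_Y\ge h_X/\rho$. Applying Lemma 1 to the least $y\ge d$ with $h_X(y)\ge u$ gives

$$\Pr\big(G(5t)\ge d\text{ and }h_X(G(5t))\ge u\big)\le\rho k/u.\tag{5}$$

While the copy is active after the trigger, its current total gain $G$ exceeds both $d$ and the losses since the trigger. For $r\ge0$, let $W_r$ count the waits in $W(5t)$ made while $2^r\le h_X(G)<2^{r+1}$. These are consecutive among the copy's waits. By (5), $\Pr(W_r>0)\le\rho k2^{-r}$.

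If such waits occur, let $y_r$ be the largest $y$ with $h_X(y)\le2^{r+1}$. They end no later than when their own losses total $y_r$. Lemma 1, applied from the first of them, gives

$$\mathbb EW_r^2\le\rho k2^{-r}\cdot8\cdot4^{r+1}=32\rho k\,2^r.$$

By Minkowski's inequality,

$$\mathbb E\Big(\sum_{r:\,2^r<t}W_r\Big)^2\le\frac{32\rho kt}{(1-2^{-1/2})^2}\le374\rho kt.$$

If $W(5t)\ge t$, then this sum is at least $t$, or the event in (5) occurs with $u=t$. Therefore $\Pr(W(5t)\ge t)\le375\rho k/t$. ∎

The linear dependence on $\rho$ is necessary.

**Example 2.** Take one crew and $N$ identical nodes with $X=\delta$, $Y=N\delta$ and $v_0=N\delta$, where $\delta=1/(2N^2)$. Condition (4) holds with $\rho=N$. Targeting the nodes cyclically repairs all of them. An uninterrupted repair takes at least $2N-1$ steps, during which all other nodes fail.

## V. Control Policies for Increments of Bounded Spread

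Example 2 shows that jumps are needed when repair is fast. We now show that sharing crews periodically gives a constant factor, provided that the increments do not range over many scales.

**Definition 3.** A node has *spread at most* $\kappa\ge1$ if, with probability one,

$$X\le\kappa\max(d,\nu)\qquad\text{and}\qquad Y\le\kappa\max(d,\mu).$$

Deterministic rates have spread 1. So does any deterministic gain with $X\in\{0,d\}$, and so do birth–death dynamics $X,Y\in\{0,d\}$ with arbitrary probabilities. Increments bounded by twice their means have spread at most 2. The ratio $\mu/\nu$ is unrestricted.

**Lemma 7.** *For a node of spread at most $\kappa$, a rehearsal satisfies*

$$\mathbb EW(t)\le2\kappa(1+\mu/\nu)\,\mathbb EK(t).$$

*Proof.* If $W(t)\ge1$, then $G(t)>d$ and $K(t)\ge1$. The losses in all but the last of these waits total less than $G(t)$. The last is at most $\kappa(d+\nu)$. In every case, their total is at most $(1+\kappa)G(t)+\kappa\nu K(t)$. Wald's identity gives

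$$\nu\,\mathbb EW(t)\le\big((1+\kappa)\mu+\kappa\nu\big)\mathbb EK(t).\qquad\blacksquare$$

Call a node *fast* if $\mu\ge24\nu$, and *slow* otherwise. For a fast node, set $p=3\lfloor\mu/(12\nu)\rfloor$. Then $p\ge6$ and $\mu/(8\nu)\le p\le\mu/(4\nu)$.

**Lemma 8.** *For a fast node of spread at most $\kappa$, the following holds with probability at least $1/(4\kappa)$:*

$$X_1+\cdots+X_{pk}\le\tfrac12(Y_1+\cdots+Y_k)\qquad\text{for all }k\ge1.\tag{6}$$

*Proof.* Consider the random walk with steps distributed as $Z=Y-2(X_1+\cdots+X_p)$, so that $\mathbb EZ\ge\mu/2$. Let $\theta\ge1$ be its first time at a nonnegative value. By the duality lemma and the renewal theorem [19], a walk with positive drift stays nonnegative forever with probability $1/\mathbb E\theta$.

If $Z_1\ge0$, the position at time $\theta$ is at most $Y_1$. Otherwise it is at most $\kappa\max(d,\mu)$. Also $\Pr(Z_1<0)\le\min(1,p\nu/d)\le\min(1,\mu/d)$. Wald's identity gives $(\mu/2)\mathbb E\theta\le\mu+\kappa\mu$, so $\mathbb E\theta\le4\kappa$. ∎

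**Theorem 4.** *If every node has spread at most $\kappa$, then, for every $m$, an efficient policy earns at least $\mathrm{OPT}/(C\kappa^2)$.*

*Proof.* Split the reward of the plans of Lemma 4 as $R_{\rm slow}+R_{\rm fast}$. By Lemma 7 and Markov's inequality, slow nodes satisfy (3) with $\beta=50\kappa$. Lemma 6 earns $R_{\rm slow}/(C\kappa)$ from them. We construct a policy earning $R_{\rm fast}/(C\kappa^2)$. A fair coin then chooses between the two.

*The policy.* Draw $\zeta$ uniformly from $\{0,1,2\}$, and give step $t$ the *type* $(t-\zeta)\bmod3$. Enroll each fast node independently with a probability $\varepsilon$ fixed below. An enrolled node draws its own $U$ uniformly from $[1/2,1]$ and rehearses its plan, with one change. The $s$th wait in the chosen residue class is real only if $\lceil Us\rceil>\lceil U(s-1)\rceil$.

The definition of a candidate is unchanged and does not involve $U$. Put $\tau_a=\lceil Us_a\rceil$ for $a=1,2$. A candidate is active at time $\tau_1$, with health at least $1-z$. It requests three reservations.

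- **Type 0:** size 1 at step $\tau_1$. The node is targeted at that step.
- **Type 1:** size $3/p$ throughout $[\tau_1,\tau_2)$. The node is targeted at one type-1 step in each period $[\tau_1+ip,\tau_1+(i+1)p)$ contained in this interval.
- **Type 2:** size 1 throughout $[\tau_2,\tau_2+3f)$. The node is targeted at every type-2 step, and $f$ is the number of these steps needed for their gains to total $2z$.

Drop the candidate if step $\tau_1$ is not of type 0. Also drop it at the start of a reservation if the other remaining nodes hold or request total size more than $m/2$ of that type.

*Feasibility.* The granted size of each type never exceeds $m$, because $\lfloor m/2\rfloor+1\le m$ and $m/2+3/p\le m$. This settles types 0 and 2. Each period contains $p/3$ type-1 steps, on which it reserves total size 1. A stretch of $a$ consecutive type-1 steps therefore contains at most $ma$ periods. Under this condition, serving the earliest deadlines first serves every period.

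*Survival.* Consider a candidate that is not dropped. For $1\le e\le\tau_2-\tau_1$, it is targeted at least $1+\lfloor e/p\rfloor$ times in its first $e$ steps from $\tau_1$. From $\tau_2$ on, it waits at most twice before each repair step. Hence, whenever it has had $k$ repair steps, it has waited at most $pk$ times since $\tau_1$.

If (6) holds for its increments from $\tau_1$ on, its health stays at least its health at $\tau_1$ plus half its gains, until it is repaired. The gains reach $2z$, so it is repaired.

*Reserved capacity.* Suppose no node is dropped, and fix $t\ge1$. We bound the size of each reservation of an enrolled node, summed over the first $t$ steps. If $K(7t)\ge t$, each sum is at most $K(7t)$. Otherwise, within $7t$ steps a candidate's copy is repaired or waits more than $6t$ times. Since $\tau_a<t$ implies $\ell_a<6t$, we have the following bounds.

- A type-0 contribution requires the trigger within $7t$ steps. A copy that has not failed at the trigger has been targeted, so the contribution is at most $K(7t)$.
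- The steps of $[\tau_1,\tau_2)\cap[0,t)$ correspond to distinct waits of the copy after the trigger, numbered at most $6t$. The type-1 contribution is at most $(3/p)W(7t)$. By Lemma 7, its mean is at most $50\kappa\,\mathbb EK(7t)$.
- A type-2 contribution requires the copy to be repaired within $7t$ steps. The conditional mean of $3f$ is at most $6h_Y(2z)\le12h_Y(z)$. By (2), the mean contribution is at most $12\,\mathbb EK(7t)$.

Let $\Lambda(\tau)$ be the expected total size of a given type at step $\tau$. Since the plans have load 14, these bounds give

$$\sum_{\tau<t}\Lambda(\tau)\le C_0\varepsilon\kappa mt,\qquad C_0=5000.$$

*Conflicts.* Condition on a candidate's copy and residue class. Each of its reservations starts at $\lceil Us\rceil$ for a fixed integer $s$, independently of the other nodes. If $s\ge1$, this time is at most $s$ and takes each value with probability at most $2/s$. The expected competing size is at most

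$$\frac2s\sum_{\tau\le s}\Lambda(\tau)\le4C_0\varepsilon\kappa m.$$

The final bound also holds for $s=0$. Take $\varepsilon=1/(48C_0\kappa)$. By Markov's inequality, with probability at least $1/2$ none of the three reservations meets a competing size above $m/2$.

These sizes were defined without dropping nodes and do not depend on $\zeta$. Independently, step $\tau_1$ has type 0 with probability $1/3$, and (6) holds with probability at least $1/(4\kappa)$. Together with Lemma 5, this gives expected reward at least $\varepsilon R_{\rm fast}/(72\kappa)$. ∎

## VI. Conclusion

For recovery with independent random increments and a fixed number $m$ of crews, the best polynomial-time approximation factor for the optimal reward has exponent $1/m$ in $L$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard instances mix many scales, with the advantage shifting between repair and deterioration. A constant factor is achievable when deterioration dominates at every scale, and also when the increments have bounded spread.

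Several questions remain. The constants should be reduced before the policies are used in practice. Theorem 2 does not exclude a better factor in time polynomial in $1/\mu_{\min}$. Our couplings also rely on increments being independent of health and of other nodes, so health-dependent rates and common shocks will need further ideas.
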